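# Distributed optimization over mobile directed networks in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subgradient-push method on the time-varying directed graphs produced by moving transmitters of unequal power. The rate of the method depends on the imbalance of influence among the nodes, which can be exponentially large. We show that random initial placement removes this imbalance in every dimension $D\ge2$, however the nodes subsequently move and vary their powers, provided these choices do not depend on the placement. For $n$ nodes on a torus with ranges of order $r$, the push-sum weights stay close to one over any polynomial horizon. Information diffuses in $O(r^{-2})$ steps, as it does in a fixed undirected network. Degrees of order $\ln n$ suffice for $D\ge3$, and of order $\ln^3n$ in the plane. This follows from a general theorem bounding the imbalance in terms of the cuts of the graphs, with no assumption on how the graphs are correlated in time. The cut criterion is sharp up to logarithmic factors: on a ring, where it fails, convergence can take $\exp(n^{1/2-o(1)})$ steps.

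## I. Introduction

We ask how long it takes $n$ nodes, each holding a convex function, to minimize the sum of their functions when the links between them are one-way and change with time. The standard algorithm for this task is the subgradient-push method of Nedić and Olshevsky [1]. It is built on the push-sum protocol [2], [3] and was preceded, for fixed graphs, by [4]. Its error bound decays as $\ln t/\sqrt t$, with a constant proportional to $1/(\delta(1-\lambda))$. Here $\lambda$ describes the speed of diffusion, and $\delta$, the smallest push-sum weight, describes the imbalance of influence.

The general bounds on this constant are exponential in $n$. Nedić and Olshevsky asked how $\delta$ and $\lambda$ depend on features of the graphs such as their smallest cuts. Their motivating application was a mobile sensor network whose nodes broadcast at different powers. Later work has improved the dependence on $t$ [5] and, for fixed graphs, on the imbalance [6], but the imbalance remains an input to these results. We know of no polynomial bound for sparse networks of the motivating kind.

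The difficulty is that small local imbalances can accumulate. With degrees of order $k$, the row sums of the push-sum matrix deviate from one by about $k^{-1/2}$, whereas mixing takes polynomially many steps. Slowly moving nodes repeat nearly the same error for a long time, so the errors need not average out over time. Nor is there a stationary distribution to compare with.

We prove that the errors cancel over space. Our main theorem concerns graph sequences in which the nodes carry independent uniform labels from a compact group and each link depends on the difference of two labels, through a rule that may change arbitrarily at every step. For these sequences, one sum over the cuts bounds the imbalance and another bounds the diffusion time. Mobile networks with unequal powers, directional antennas and correlated link failures are a special case. The algorithm is not modified.

The closest work is of three kinds. First, Saloff-Coste and Zúñiga [7] bound the mixing of time-inhomogeneous Markov chains under a stability hypothesis, which here amounts to assuming bounded imbalance. We prove that hypothesis. Without it, mixing can be exponentially slow even on connected undirected graphs [8]. Second, random walks and PageRank on fixed random geometric digraphs are analyzed in [9], [10]. These papers allow nonuniform densities but need $nr^{D+2}\gg\ln n$, which in the plane means degrees above $\sqrt n$. Third, asymptotic rates of push-sum for stationary or Markovian graph sequences are expressed through Lyapunov exponents [11] or bounded by spectral radii of lifted matrices [12]. Our bounds are explicit in $n$ and need no stationarity. The role of dimension is familiar from random walks in fixed random environments [13], [14].

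The proof combines known tools: isoperimetric profiles [15], [16], the variance identity used in [7], and Marton's coupling [17]. Estimating the response to local changes and then applying a concentration inequality is a strategy from stochastic homogenization [18]. Our additions are a deletion estimate for push-sum and an induction in which bounded imbalance up to one time implies bounded imbalance at the next.

Section II presents the model and the results. Section III proves the deletion estimate, which Section IV uses to establish convergence. Section V gives the lower bound, and Section VI concludes.

**Notation.** Vectors in $\mathbb R^d$ are boldface, a prime denotes transposition, and $\mathbf 1$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

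## II. Problem, Algorithm and Main Results

Node $i$ holds a convex function $f_i:\mathbb R^d\to\mathbb R$ whose subgradients have norm at most $L$. The nodes seek a minimizer $\mathbf z^*$ of $F=\sum_i f_i$, which we assume exists. At time $t$ they communicate over a directed graph $G(t)$ with edge set $E(t)$. We write $N_j(t)$ for the out-neighborhood of $j$, including $j$ itself, and $d_j(t)=|N_j(t)|$.

### A. The subgradient-push method

Let $A_{ij}(t)=1/d_j(t)$ if $i\in N_j(t)$, and $A_{ij}(t)=0$ otherwise. This matrix is column-stochastic. Put $A(t:s)=A(t)\cdots A(s)$. Starting from $y(0)=\mathbf 1$ and arbitrary $\mathbf x_i(0)$, the method of [1] is

$$
\begin{aligned}
\mathbf w_i(t+1)&=\sum_jA_{ij}(t)\mathbf x_j(t), & y(t+1)&=A(t)y(t),\\
\mathbf z_i(t+1)&=\frac{\mathbf w_i(t+1)}{y_i(t+1)}, & \mathbf x_i(t+1)&=\mathbf w_i(t+1)-\alpha(t+1)\mathbf g_i(t+1).
\end{aligned}\tag{1}
$$

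Here $\mathbf g_i(t)$ is a subgradient of $f_i$ at $\mathbf z_i(t)$, and the stepsizes are positive and non-increasing. With zero subgradients, (1) is push-sum. We write $\bar{\mathbf x}(t)=\frac1n\sum_i\mathbf x_i(t)$. The weights always sum to $n$, and the parameter $\delta$ of [1] is $\inf_{i,t}y_i(t)$.

### B. The network model

**Homogeneous sequences.** Let $\Gamma$ be a compact metrizable group, and give the nodes independent Haar-distributed labels $\omega_1,\dots,\omega_n$. For $i\neq j$, let

$$(j,i)\in E(t)\iff \omega_j^{-1}\omega_i\in\Omega_{ji}(t),$$

where the $\Omega_{ji}(t)\subseteq\Gamma$ are deterministic Borel sets. We call the sequence *homogeneous of degree $k$*, where $1\le k\le n$, if $\Omega_{ji}(t)$ has Haar measure $\beta_j(t)/n$ for some $\beta_j(t)\ge k$ that does not depend on $i$. The labels are drawn only once, and no relation is assumed between the sets at different times.

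**Cuts.** We measure a cut by the extent to which it splits broadcasts:

$$\operatorname{cut}_t(S)=\sum_{j=1}^n\frac{|N_j(t)\cap S|\,|N_j(t)\setminus S|}{d_j(t)^2}.$$

Let $Q=\lceil\log_2(n/k)\rceil$ and $1\ge\Phi_0\ge\dots\ge\Phi_Q>0$. We say that $G(t)$ has *cut profile $\Phi$* if, for $q=0,\dots,Q$,

$$\operatorname{cut}_t(S)\ge\Phi_q|S|\quad\text{whenever }|S|\le\min\{2^qk,\;n/2\}.$$

Our bounds involve the two sums

$$\rho=\sum_{q=0}^Q\frac1{\Phi_q\sqrt{2^qk}},\qquad \tau=\sum_{q=0}^Q\frac1{\Phi_q^2}.\tag{2}$$

Observe that $\rho\ge k^{-1/2}$ and $\tau\ge1$. We set $\lambda=e^{-1/(128\tau)}$.

**Mobile networks.** Fix an integer $M\ge3$. The nodes live on the torus $(\mathbb R/M\mathbb Z)^D$, or on the lattice $(\mathbb Z/M\mathbb Z)^D$, where integrals are read as sums. Their density is $\nu=n/M^D$. At time $t$, node $i$ is at

$$X_i(t)=U_i+\gamma_i(t),$$

where the $U_i$ are independent and uniform, and the displacements $\gamma_i(t)$ are arbitrary and deterministic. A deterministic Borel function $\psi_j(t,x)\in[0,1]$ gives the probability that $j$ is heard at relative position $x$:

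$$(j,i)\in E(t)\iff \xi_{ji}(t)<\psi_j\big(t,X_i(t)-X_j(t)\big).$$

Each $\xi_{ji}(t)$ is uniform on $[0,1]$. The processes $\xi_{ji}(\cdot)$ are independent of one another and of the $U_i$, but each may be arbitrarily correlated in time. We assume that for some $\kappa\ge1$ and all $j,t$,

$$\int\psi_j(t,x)\,dx\le\kappa,\qquad \int\psi_j(t,x)\psi_j(t,x+v)\,dx\ge\frac1\kappa\quad\text{for }\|v\|_\infty<2.\tag{3}$$

Random choices of $\gamma$ and $\psi$ that are independent of $(U,\xi)$ are covered by conditioning.

The basic example is the *disk model* on the unit torus, in which $j$ reaches all nodes within a range $r_j(t)\in[r,Kr]$, with $r\le1$. Rescaling by $M=\lceil4\sqrt D/r\rceil$ gives (3), with $\kappa$ depending only on $D$ and $K$, and with $\nu$ of order $nr^D$.

### C. Our results

The first theorem bounds the imbalance and the diffusion speed in terms of cuts.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\{G(t)\}$ be homogeneous of degree $k$, let $T\ge1$ and $0<p\le1/8$, and suppose that:*

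*(a) with probability at least $1-p$, all of $G(0),\dots,G(T-1)$ have cut profile $\Phi$;*

*(b) $\varepsilon:=C_0\,\rho\sqrt{\ln(nT/p)}\le1/2$.*

*Then, with probability at least $1-2p$, for all $i$ and $0\le s\le t<T$,*

$$|y_i(t+1)-1|\le\varepsilon,\qquad \sum_{j=1}^n\left|[A(t:s)]_{ij}-\frac{y_i(t+1)}n\right|\le40\lambda^{t+1-s}.\tag{4}$$

The sum $\rho$ discounts a bottleneck by the square root of the size of the set behind it. It can therefore be small even when $\tau$ is polynomially large, as happens in mobile networks.

**Theorem 2.** *Consider a mobile network satisfying (3). Let $\Lambda=\sqrt M$ if $D=1$, $\Lambda=\ln M$ if $D=2$, and $\Lambda=1$ if $D\ge3$. There are constants $C,C'$, depending only on $D$ and $\kappa$, such that if $T\ge1$, $0<p\le1/8$ and*

$$\nu\ge C\Lambda^2\ln(nT/p),\tag{5}$$

*then the hypotheses of Theorem 1 hold with $\rho\le C'\Lambda/\sqrt\nu$ and $\tau\le C'M^2$.*

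Consider the disk model with $T$ and $1/p$ polynomial in $n$. For $D\ge3$, condition (5) asks for $nr^D\ge C\ln n$, the order already needed to avoid isolated nodes. In the plane, $nr^2\ge C\ln^3n$ suffices. In both cases all weights lie in $[1/2,3/2]$ and $\tau=O(r^{-2})$. This is the order of the relaxation time of a fixed undirected random geometric graph [19], which is itself an instance of the model.

We next state the consequence for optimization. Define

$$\widetilde{\mathbf z}_i(t)=\frac{\sum_{s=1}^t\alpha(s)\mathbf z_i(s)}{\sum_{s=1}^t\alpha(s)},\qquad \Delta=\max_j\|\mathbf x_j(0)-\bar{\mathbf x}(0)\|.$$

**Theorem 3.** *On the event (4) of Theorem 1, for every choice of functions, initial points and stepsizes as above, every $i$, and every $1\le t\le T$,*

$$\frac{F(\widetilde{\mathbf z}_i(t))-F(\mathbf z^*)}n\le\frac{\|\bar{\mathbf x}(0)-\mathbf z^*\|^2+C\tau\left(\alpha(1)L\Delta+L^2\sum_{s=1}^t\alpha(s)^2\right)}{2\sum_{s=1}^t\alpha(s)}.$$

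With $\alpha(t)=1/\sqrt t$, the rate in the disk model is $O(r^{-2}\ln t/\sqrt t)$. If all nodes start at one point within distance $R$ of $\mathbf z^*$, the constant stepsize $R/(L\sqrt{\tau T})$ gives error $O(RL\sqrt{\tau/T})$ at time $T$. Up to logarithms, this is the scaling obtained in [20] for fixed undirected geometric graphs with doubly stochastic weights.

Our last theorem shows that condition (b) cannot be relaxed by more than logarithmic factors.

**Theorem 4.** *Place an even number $n$ of motionless nodes independently and uniformly on $\mathbb Z/M\mathbb Z$. Let $\psi_j$ be the indicator of $\{0,1\}$ for half of them and of $\{-1,0\}$ for the others. Suppose $\min\{\nu,M\}\ge C\ln n$. With probability at least $1-1/n$, there is an initial vector $x(0)\in\{0,1\}^n$ for which push-sum satisfies*

$$\max_i|z_i(t)-\bar x(0)|\ge\frac1{2n}\qquad\text{for all }1\le t\le\frac1{512n}\exp\left(c\sqrt{\frac M{\nu\ln n}}\right).$$

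This network satisfies (3) with $\kappa=2$, and the cut profile found in Section IV gives $\rho$ of order $\sqrt{M/\nu}$. Its convergence time is thus polynomial when $\rho\ll(\ln n)^{-1/2}$ and superpolynomial when $\rho\gg(\ln n)^{3/2}$. At polylogarithmic density it is at least $\exp(n^{1/2-o(1)})$.

**Remark 1.** Cuts alone cannot control $\delta$. Put exactly $\nu$ nodes on every lattice site, with $M$ even. Let those with first coordinate in $\{1,\dots,M/2\}$ broadcast to the offsets $\{-2,\dots,1\}\times\{-1,0,1\}^{D-1}$, and the others to the mirror image of this set. The cut estimate in the proof of Theorem 2 still applies. Yet mass drifts at constant speed towards one hyperplane, so the limiting weights on the far side are exponentially small in $M$. Homogeneity fails here because the antennas are aimed using the positions.

**Remark 2.** The horizon need not begin at zero. If Theorem 1 applies to the window $[t-T,t)$, then $y(t)=A(t-1:t-T)y(t-T)$ gives $|y_i(t)-1|\le\varepsilon+40n\lambda^T$ for all $i$, with probability at least $1-2p$, however large $t$ is.

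## III. Push-Sum with Deleted Nodes

This section is deterministic. We show that, while the weights remain bounded, they are insensitive to the removal of nodes.

Call a graph sequence *$t$-admissible* if

- for each $s<t$, the graph $G(s)$ has cut profile $\Phi$ and all $d_j(s)\ge k/2$;
- for each $s\le t$, all $y_j(s)$ lie in $[1/2,2]$.

Such a sequence is also $u$-admissible for $u\le t$. Moreover,

$$\sum_jA_{mj}(s)\le2\sum_jA_{mj}(s)y_j(s)=2y_m(s+1)\le4\qquad(s<t).\tag{6}$$

For a set $J$ of nodes, let $y^J(s)$ denote the weights of push-sum run on the subgraphs induced by the nodes outside $J$. All these weights start at one, and the out-degrees $d_j^J(s)$ are those of the subgraphs.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that every $t$-admissible sequence has a family $\mathcal C$ of at most $2nt$ nonnegative vectors in $\mathbb R^n$, each of norm at most $C_1\rho$, with the following property. If $0\le\eta\le1/2$ and*

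$$\sum_{m\in J}c_m\le\eta\quad\text{for every }c\in\mathcal C,\tag{7}$$

*then $|y_i^J(t)-y_i(t)|\le\eta$ for all $i\notin J$. The family depends only on $G(0),\dots,G(t-1)$.*

The proof needs two auxiliary lemmas. Put $W(s)=A(s)A'(s)$ and define

$$\mathcal E_s(h)=\sum_{j,m}A_{mj}(s)\big(h_m-[A'(s)h]_j\big)^2=\frac12\sum_{m,l}W_{ml}(s)(h_m-h_l)^2.$$

Both expressions equal the sum over $j$ of the variance of $h$ on $N_j(s)$. In particular, $\mathcal E_s$ evaluated at the indicator of $S$ is $\operatorname{cut}_s(S)$. The first lemma is a standard form of Cheeger's inequality (cf. [16]).

**Lemma 2.** *Let the sequence be $t$-admissible and let $s<t$. If $h\ge0$ and $\|h\|_1\le4$, then for $q=0,\dots,Q$,*

$$\min_{a\in\mathbb R}\|h-a\mathbf 1\|^2\le\frac8{\Phi_q^2}\mathcal E_s(h)+\frac{32}{2^qk}.$$

*For $q=Q$ the last term can be omitted.*

**Proof.** Suppose $f\ge0$ has support of size at most $\min\{2^qk,n/2\}$. The symmetric matrix $W(s)$ has the same row sums as $A(s)$, which are at most $4$ by (6). Integrating the cut inequality over the level sets of $f^2$ and using Cauchy–Schwarz,

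$$\Phi_q\|f\|^2\le\frac12\sum_{m,l}W_{ml}(s)|f_m^2-f_l^2|\le\sqrt{\mathcal E_s(f)}\sqrt{8\|f\|^2}.$$

Hence $\|f\|^2\le8\Phi_q^{-2}\mathcal E_s(f)$.

If $2^qk\le n/2$, apply this to $f=(h-\theta\mathbf 1)_+$ with $\theta=4/(2^qk)$. Its support has size at most $2^qk$. Also $\mathcal E_s(f)\le\mathcal E_s(h)$ and $h_m^2\le f_m^2+2\theta h_m$, which gives the claim.

If $2^qk>n/2$, as holds for $q=Q$, let $a$ be a median of $h$. Apply the bound to the positive and negative parts of $h-a\mathbf 1$. Their values of $\mathcal E_s$ sum to at most $\mathcal E_s(h)$. ∎

For a node $i$ and a time $t\ge1$, the *influence vectors* of $(i,t)$ are defined by letting $h(t)$ be the $i$th basis vector and

$$h(s)=A'(s)h(s+1)\qquad(0\le s<t).$$

Thus $h_j(s)=[A(t-1:s)]_{ij}$ for $s<t$, and $y'(s)h(s)=y_i(t)$ for all $s\le t$. Since $A'(s)$ is row-stochastic and $h_j(t-1)\le 1/d_j(t-1)$, a $t$-admissible sequence satisfies

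$$\|h(s)\|_1\le4,\qquad\|h(s)\|_\infty\le2/k,\qquad\|h(s)\|^2\le8/k\qquad(s<t).\tag{8}$$

**Lemma 3.** *In a $t$-admissible sequence, the influence vectors of $(i,t)$ satisfy:*

*(a)* $\displaystyle\sum_{s=0}^{t-2}\sqrt{\mathcal E_s(h(s+1))}\le C\rho$;

*(b)* $\displaystyle\sum_j|h_j(s)-y_i(t)/n|\le40\lambda^{t-s}$ *for all $s<t$.*

**Proof.** Let $\mu=y_i(t)/n$. For every $s$, this is the mean of $h(s)$ under the weights $y(s)$. For $1\le u\le t$, set

$$v_u=\sum_jy_j(t-u)\big(h_j(t-u)-\mu\big)^2.$$

By (8), $v_1\le\|h(t-1)\|_\infty\,y_i(t)\le4/k$. For $u<t$ and $s=t-u-1$, the relation $y(s+1)=A(s)y(s)$ gives

$$v_u-v_{u+1}=\sum_jy_j(s)\sum_mA_{mj}(s)\big(h_m(s+1)-h_j(s)\big)^2\ge\tfrac12\mathcal E_s(h(s+1)).\tag{9}$$

We also have $v_u\le2\min_a\|h(s+1)-a\mathbf 1\|^2$. Lemma 2 therefore yields

$$v_u\le\frac{32}{\Phi_q^2}(v_u-v_{u+1})+\frac{64}{2^qk},\tag{10}$$

without the last term if $q=Q$.

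Define the *level* of $u$ to be the least $q\le Q$ with $v_u\ge128/(2^qk)$, or $Q$ if there is none. Since $v_u$ is non-increasing, each level is an interval of indices. On level $q$ we have $v_u\le256/(2^qk)$, and (10) gives $v_{u+1}\le(1-\Phi_q^2/64)v_u$ if $u<t$. Consequently, if $u$ lies on level $q$ and is $\ell$ steps past its first index, then

$$v_u\le\frac{256}{2^qk}\,e^{-\ell\Phi_q^2/64}.\tag{11}$$

(a) Split the indices $u<t$ on level $q$ into consecutive blocks of length $b=\lceil128/\Phi_q^2\rceil$, the last possibly shorter. By Cauchy–Schwarz, telescoping and (11), the sum of $\sqrt{v_u-v_{u+1}}$ over block number $l=0,1,\dots$ is at most $16e^{-l}\sqrt{b/(2^qk)}$. Summing over $l$ and $q$ gives at most $C\rho$. Now use (9).

(b) Put $u=t-s$. The sum to be bounded never exceeds $6$, which suffices for $u<65\tau$. By (11), a level $q<Q$ has at most $64/\Phi_q^2$ indices. Hence any $u\ge65\tau$ lies on level $Q$, at least $u-65\tau$ steps past its first index. Since $2^Qk\ge n$ and $\Phi_Q^2\ge1/\tau$,

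$$\sum_j|h_j(s)-\mu|\le\sqrt{2nv_u}\le\sqrt{512}\,e^{-(u-65\tau)/(128\tau)}\le40\lambda^u.\qquad∎$$

**Proof of Lemma 1.** Fix a node $i$ and a time $1\le u\le t$. Let $h$ denote the influence vectors of $(i,u)$, and put

$$b_m(s)=\sum_jA_{mj}(s)\,|h_m(s+1)-h_j(s)|\qquad(s<u).$$

Define $c^{i,u}$ by $c_i^{i,u}=0$ and

$$c_m^{i,u}=h_m(0)+5\sum_{s=0}^{u-1}b_m(s)\qquad(m\ne i).$$

Let $\mathcal C$ consist of these $nt$ vectors and the columns of $A(0),\dots,A(t-1)$.

We first bound the norms. Each column has norm at most $\sqrt{2/k}\le\sqrt2\rho$. By Cauchy–Schwarz and (6),

$$\|b(s)\|^2\le4\mathcal E_s(h(s+1)),$$

so Lemma 3(a) gives $\sum_{s\le u-2}\|b(s)\|\le C\rho$. For the remaining time $s=u-1$ and $m\ne i$, we have $b_m(u-1)=[A(u-1)h(u-1)]_m$. The matrix $A(u-1)$ has column sums one and row sums at most $4$, so its operator norm is at most $2$. By (8), this term and $h(0)$ together contribute at most $C/\sqrt k$. Thus $\|c^{i,u}\|\le C_1\rho$.

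Now suppose (7) holds. Applied to the columns, it gives $d_j^J(s)\ge d_j(s)/2$ for $j\notin J$ and $s<t$. We prove by induction on $u\le t$ that $|y_i^J(u)-y_i(u)|\le\eta$ for all $i\notin J$. This is clear for $u=0$.

Assume it for all times before $u$. Then $y_j^J(s)/d_j^J(s)\le5/d_j(s)$ for $j\notin J$ and $s<u$. Fix $i\notin J$, let $h$ be the influence vectors of $(i,u)$ in the original sequence, and set

$$Y(s)=\sum_{j\notin J}y_j^J(s)h_j(s).$$

Then $Y(u)=y_i^J(u)$ and $Y(0)=y_i(u)-\sum_{m\in J}h_m(0)$. Furthermore,

$$
\begin{aligned}
Y(s+1)-Y(s)&=\sum_{j\notin J}\frac{y_j^J(s)}{d_j^J(s)}\sum_{m\in N_j(s)\setminus J}\big(h_m(s+1)-h_j(s)\big)\\
&=-\sum_{j\notin J}\frac{y_j^J(s)}{d_j^J(s)}\sum_{m\in N_j(s)\cap J}\big(h_m(s+1)-h_j(s)\big),
\end{aligned}
$$

because $h_j(s)$ is the average of $h(s+1)$ over $N_j(s)$. Hence $|Y(s+1)-Y(s)|\le5\sum_{m\in J}b_m(s)$. Summing over $s$ gives

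$$|y_i^J(u)-y_i(u)|\le\sum_{m\in J}c_m^{i,u}\le\eta.\qquad∎$$

## IV. Convergence Results for Homogeneous and Mobile Networks

We outline the argument first. Suppose the weights are bounded up to time $t$ with good probability. If $y_i(t)$ were not concentrated, a coupling would produce two admissible labelings with very different values of $y_i(t)$ that agree outside a set $J$ satisfying (7). This is impossible, since deleting $J$ from either leaves the same network. So each weight is close to a deterministic number, and these numbers average to about one. One more step of push-sum then brings every weight close to one, with an error that does not grow with $t$.

The coupling is Marton's [17]. We include the proof because we need to control many vectors at both of its ends simultaneously.

**Lemma 4.** *Let $\mathbb P=\bigotimes_m\mathbb P_m$ be a finite product of probability measures on standard Borel spaces, and let $H>0$. Let $\mathcal A,\mathcal B$ be events with $\mathbb P(\mathcal A)\ge e^{-H}$ and $\mathbb P(\mathcal B)\ge1/4$. Suppose each point is measurably assigned a list of at most $e^{2H}/32$ nonnegative vectors of norm at most $\sigma$. Then there are $\omega^*\in\mathcal A$ and $\omega\in\mathcal B$ such that*

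$$\sum_{m:\,\omega_m\ne\omega_m^*}c_m\le7\sigma\sqrt H$$

*for every vector $c$ assigned to $\omega$ or to $\omega^*$.*

**Proof.** Let $\omega^*$ have law $\mathbb P(\cdot\mid\mathcal A)$. Let $\varphi_m$ be the conditional density, relative to $\mathbb P_m$, of $\omega_m^*$ given the earlier coordinates $\omega^*_{<m}$. Given $\omega^*$, choose the coordinates of $\omega$ independently as follows. With probability $a_m^*=(1-1/\varphi_m(\omega_m^*))_+$, draw $\omega_m$ from the density proportional to $(1-\varphi_m)_+$. Otherwise put $\omega_m=\omega_m^*$. Let $I_m$ be the indicator of $\omega_m\ne\omega_m^*$.

Condition on $(\omega_{<m},\omega^*_{<m})$. The density of $\omega_m$ on the event $I_m=0$ is $\min\{\varphi_m,1\}$, and on the event $I_m=1$ it is $(1-\varphi_m)_+$. These add up to one. Thus $\omega$ has law $\mathbb P$, and $\omega_{>m}$ is independent of $(\omega_{\le m},\omega^*_{\le m})$. It follows that

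$$\mathbb E[I_m\mid\omega,\omega^*_{<m}]=a_m:=(1-\varphi_m(\omega_m))_+.\tag{12}$$

The function $\chi(x)=x\ln x-x+1$ vanishes with its derivative at $1$ and has second derivative $1/x$. Hence $(1-x)_+^2+x(1-1/x)_+^2\le2\chi(x)$. By the chain rule for relative entropy,

$$\mathbb E\big[\|a\|^2+\|a^*\|^2\big]\le2\sum_m\mathbb E\int\chi(\varphi_m)\,d\mathbb P_m=2\ln\frac1{\mathbb P(\mathcal A)}\le2H.$$

So both norms are at most $\sqrt{32H}$, except with probability $1/16$.

Given $\omega^*$, the $I_m$ are independent with means $a_m^*$. For each $c$ assigned to $\omega^*$, Hoeffding's inequality gives $\sum_mc_m(I_m-a_m^*)\le\sigma\sqrt H$, except with probability $e^{-2H}$. Given $\omega$, the variables $I_m-a_m$ are martingale differences by (12), each with conditional range of length at most one. The Azuma–Hoeffding inequality gives the same bound on $\sum_mc_m(I_m-a_m)$ for each $c$ assigned to $\omega$.

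All the exceptional events together have probability at most $1/8$, while $\omega\in\mathcal B$ with probability at least $1/4$. So some outcome has $\omega^*\in\mathcal A$, $\omega\in\mathcal B$ and no exception. For that outcome, Cauchy–Schwarz gives $\sum_mc_mI_m\le(\sqrt{32}+1)\sigma\sqrt H$ for every assigned vector. ∎

**Proof of Theorem 1.** Put $H=\ln(6nT/p)$ and $\eta=7C_1\rho\sqrt H$. Since $H\le2\ln(nT/p)$, we can make $\eta/\varepsilon$ smaller than any given constant by taking $C_0$ large. Note that $1/n\le1/k\le\sqrt{H/k}\le\eta$. All implied constants below are absolute.

Conditionally on $\omega_j$, the links leaving $j$ at time $t$ are independent, so $d_j(t)-1$ is binomial with parameters $n-1$ and $\beta_j(t)/n$. By Bernstein's inequality,

$$d_j(t)=(1+O(\eta))\beta_j(t)\tag{13}$$

except with probability $2e^{-H}$. Let $\mathcal G_0$ be the event that, for all $t<T$, the graph $G(t)$ has cut profile $\Phi$ and (13) holds for all $j$. For a constant $K$ to be fixed below, let

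$$\mathcal G_t=\mathcal G_0\cap\{|y_j(s)-1|\le K\eta\text{ for all }j\text{ and }s\le t\}.$$

We will choose $C_0$ after $K$, so that $K\eta\le\varepsilon\le1/2$. The sequence is then $t$-admissible on $\mathcal G_t$. We claim that

$$\mathbb P(\mathcal G_t)\ge1-p-(2nT+4nt)e^{-H}\qquad(0\le t\le T).\tag{14}$$

The right side is at least $1-2p\ge3/4$. The claim holds for $t=0$. Assume it for some $t<T$.

*Step 1: concentration.* Let $\mu_i$ be a median of $y_i(t)$. We show that

$$\mathbb P\big(\mathcal G_t\cap\{|y_i(t)-\mu_i|>2\eta\}\big)\le2e^{-H}.\tag{15}$$

The graph sequence is a function of the $n-1$ relative labels $\omega_i^{-1}\omega_m$, $m\ne i$, which are independent and Haar-distributed. We work on their product space. Put

$$\mathcal A=\mathcal G_t\cap\{y_i(t)>\mu_i+2\eta\},\qquad\mathcal B=\mathcal G_t\cap\{y_i(t)\le\mu_i\}.$$

Then $\mathbb P(\mathcal B)\ge1/4$. Assign to each point of $\mathcal G_t$ its family from Lemma 1, with coordinate $i$ omitted, and assign the empty list elsewhere. These lists are functions of finitely many graphs, hence measurable, and have at most $2nT\le e^{2H}/32$ members.

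Suppose $\mathbb P(\mathcal A)\ge e^{-H}$. Lemma 4 gives points of $\mathcal A$ and $\mathcal B$ that differ on a set $J$, not containing $i$, which satisfies (7) for both. A link depends only on the labels of its endpoints. The two sequences therefore induce the same subgraphs outside $J$ and have the same value of $y_i^J(t)$. By Lemma 1, their values of $y_i(t)$ differ by at most $2\eta$, a contradiction. The lower tail is treated in the same way, and (15) follows.

*Step 2: the next weight.* Let $\mathcal G_t^*$ be the part of $\mathcal G_t$ on which $|y_j(t)-\mu_j|\le2\eta$ for all $j$. By (15), $\mathbb P(\mathcal G_t\setminus\mathcal G_t^*)\le2ne^{-H}$, so $\mathcal G_t^*$ is nonempty. Since $\sum_jy_j(t)=n$, the deterministic numbers $\mu_j$ satisfy

$$\frac14\le\mu_j\le3,\qquad\Big|\frac1n\sum_j\mu_j-1\Big|\le2\eta.$$

Consider

$$Z_i=\sum_{j\ne i}\frac{\mu_j}{\beta_j(t)}\,\mathbb 1\{(j,i)\in E(t)\}.$$

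Conditionally on $\omega_i$, the summands are independent, lie in $[0,3/k]$, and have means $\mu_j/n$. Their total mean is $1+O(\eta)$ and their total variance is $O(1/k)$. By Bernstein's inequality, $Z_i=1+O(\eta)$ for all $i$, except with probability $2ne^{-H}$.

On $\mathcal G_t^*$, equation (13) gives $y_j(t)/d_j(t)=(1+O(\eta))\mu_j/\beta_j(t)$ for all $j$. Outside the exceptional event, therefore,

$$y_i(t+1)=\frac{y_i(t)}{d_i(t)}+(1+O(\eta))Z_i=1+O(\eta).$$

The last implied constant does not depend on $K$, because we used the induction hypothesis on the weights only to place them in $[1/2,2]$. Take $K$ to be this constant. Then $\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})\le4ne^{-H}$, which proves (14).

On $\mathcal G_T$, the first inequality in (4) holds by definition. The second is Lemma 3(b) applied to $(i,t+1)$. ∎

To apply Theorem 1 to a mobile network, we must identify the group and estimate the cuts.

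**Proof of Theorem 2.** In this proof, constants may depend on $D$ and $\kappa$.

*Homogeneity.* Each process $\xi_{ji}(\cdot)$ can be realized as a Borel function of one uniform variable on $\mathbb R/\mathbb Z$. Give each node $i$ an additional independent uniform label $\theta_i\in(\mathbb R/\mathbb Z)^{n\times n}$, and use the $(j,i)$ entry of $\theta_i-\theta_j$ as that variable. Different ordered pairs use different entries, so the joint law of the processes is correct.

With $\omega_i=(U_i,\theta_i)$, the link $(j,i)$ at time $t$ is a function of $\omega_i-\omega_j$. Its probability is $\beta_j(t)/n$, where $\beta_j(t)=\nu\int\psi_j(t,x)\,dx$. By (3), $\nu/\kappa\le\beta_j(t)\le\kappa\nu$. The sequence is thus homogeneous of degree $k=\nu/\kappa$.

*Local counts.* Partition the space into $M^D$ cells, which are half-open unit cubes or, on the lattice, single sites. Call two nodes *close* at time $t$ if their cells are equal or adjacent in $(\mathbb Z/M\mathbb Z)^D$. Their positions then differ by some $v$ with $\|v\|_\infty<2$. Given the positions of two close nodes, the other nodes reach both of them independently, each with probability at least $1/(\kappa M^D)$, by (3).

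Chernoff bounds now show that the following hold for all $t<T$, except with probability at most $Cn^2Te^{-c\nu}\le p$:

- every cell contains between $0.9\nu$ and $1.1\nu$ nodes;
- every out-degree is at most $2\kappa\nu$;
- every two close nodes have at least $\nu/(4\kappa)$ common in-neighbors.

The last two properties give $W_{ml}(t)\ge c/\nu$ for close nodes $m\neq l$.

*Cuts.* Recall that $\operatorname{cut}_t(S)=\sum_{m\in S,\,l\notin S}W_{ml}(t)$. Let $0<|S|\le n/2$, and call a cell *full* if at least three quarters of its nodes belong to $S$. A node of $S$ in a cell that is not full is close to at least $c\nu$ nodes outside $S$. So if at least half of $S$ lies in such cells, then $\operatorname{cut}_t(S)\ge c|S|$.

Otherwise, the number $f$ of full cells satisfies $c|S|/\nu\le f\le\frac34M^D$. The edge-isoperimetric inequality of Bollobás and Leader [21] implies that any set of $1\le a\le M^D/2$ vertices of the grid $\{1,\dots,M\}^D$, and hence of the torus, has at least $a^{1-1/D}$ boundary edges. Apply it to the full cells or to their complement. There are then at least $(f/3)^{1-1/D}$ adjacent pairs of cells of which exactly one is full. Each pair contributes at least $c\nu$ to the cut. In both cases,

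$$\operatorname{cut}_t(S)\ge c|S|\min\{1,(\nu/|S|)^{1/D}\}.$$

We may therefore take $\Phi_q=c\,2^{-q/D}$. Since $2^Q\le2\kappa M^D$, definition (2) gives

$$\rho\le\frac C{\sqrt\nu}\sum_{q=0}^Q2^{q(1/D-1/2)}\le\frac{C'\Lambda}{\sqrt\nu},\qquad\tau\le C\sum_{q=0}^Q2^{2q/D}\le C'M^2.$$

Hypothesis (b) of Theorem 1 follows if the constant in (5) is large enough. ∎

The optimization bound follows the argument of [1], with (4) in place of the worst-case estimates.

**Proof of Theorem 3.** Let $R_{ij}(u,s)=[A(u:s)]_{ij}-y_i(u+1)/n$, and note that $\sum_jR_{ij}(u,0)=0$. Unrolling (1) gives

$$
\begin{aligned}
y_i(u+1)\big(\mathbf z_i(u+1)-\bar{\mathbf x}(u)\big)={}&\sum_jR_{ij}(u,0)\big(\mathbf x_j(0)-\bar{\mathbf x}(0)\big)\\
&-\sum_{s=1}^u\alpha(s)\sum_jR_{ij}(u,s)\mathbf g_j(s).
\end{aligned}
$$

By (4), the disagreement $\mathcal D(u)=\max_i\|\mathbf z_i(u+1)-\bar{\mathbf x}(u)\|$ satisfies, for $u<T$,

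$$\mathcal D(u)\le80\Big(\lambda^{u+1}\Delta+L\sum_{s=1}^u\lambda^{u+1-s}\alpha(s)\Big).$$

The stepsizes are non-increasing and $\sum_{m\ge1}\lambda^m\le128\tau$, so

$$\sum_{u=0}^{t-1}\alpha(u+1)\mathcal D(u)\le C\tau\Big(\alpha(1)\Delta+L\sum_{s=1}^t\alpha(s)^2\Big).\tag{16}$$

Column-stochasticity gives $\bar{\mathbf x}(u+1)=\bar{\mathbf x}(u)-\frac{\alpha(u+1)}n\sum_j\mathbf g_j(u+1)$. By convexity and the subgradient bound,

$$\mathbf g_j'(u+1)\big(\bar{\mathbf x}(u)-\mathbf z^*\big)\ge f_j(\bar{\mathbf x}(u))-f_j(\mathbf z^*)-2L\mathcal D(u).$$

Also $F(\mathbf z_i(u+1))\le F(\bar{\mathbf x}(u))+nL\mathcal D(u)$. Expanding $\|\bar{\mathbf x}(u+1)-\mathbf z^*\|^2$ and using these two inequalities, we obtain

$$
\begin{aligned}
\frac{2\alpha(u+1)}n\big(F(\mathbf z_i(u+1))-F(\mathbf z^*)\big)\le{}&\|\bar{\mathbf x}(u)-\mathbf z^*\|^2-\|\bar{\mathbf x}(u+1)-\mathbf z^*\|^2\\
&+6L\alpha(u+1)\mathcal D(u)+L^2\alpha(u+1)^2.
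\end{aligned}
$$

Sum over $u<t$, substitute (16), and apply Jensen's inequality. ∎

## V. A Lower Bound on the Ring

In one dimension, mass cannot go around a region where the local biases happen to align. It becomes trapped by the mechanism discovered by Sinai [14].

**Proof of Theorem 4.** Let $n_x^+$ and $n_x^-$ count the nodes at site $x\in\{0,\dots,M-1\}$ that use $\{0,1\}$ and $\{-1,0\}$, respectively, and put $n_x=n_x^++n_x^-$. By a Chernoff bound, all $n_x^\pm$ lie in $[\nu/4,\nu]$, except with probability $1/(2n)$.

Nodes at one site have the same in-neighbors, so their values remain equal if they are equal initially. The total mass at each site then evolves as under a nearest-neighbor Markov chain with

$$P(x,x+1)=\frac{n_x^+}{n_x}\cdot\frac{n_{x+1}}{n_x+n_{x+1}},\qquad P(x+1,x)=\frac{n_{x+1}^-}{n_{x+1}}\cdot\frac{n_x}{n_x+n_{x+1}}.$$

Define

$$V_x=\sum_{u=0}^{x-1}\ln\frac{n_u^+}{n_{u+1}^-},\qquad\pi_x=n_x^2e^{V_x}.$$

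Then $\pi_xP(x,x+1)=\pi_{x+1}P(x+1,x)$ for $0\le x<M-1$.

*Two traps.* We claim that, except with probability $1/(2n)$, there are sites $x_0<x_1<\dots<x_4$ between which $V$ rises, falls, rises and falls, each time by at least

$$\zeta=c\sqrt{M/(\nu\ln n)}.$$

For this claim, replace any zero count by one in the definition of $V$.

Suppose first that the $n_x^\pm$ are independent Poisson variables of mean $\nu/2$. The increments of $V$ are then independent and symmetric. By the central limit theorem, each has magnitude at least $\nu^{-1/2}$ with probability at least $c$. Thus, in any block of $\ell$ increments, at least $c\ell$ are this large with probability at least $c$. Conditionally on the magnitudes, the signs are independent and fair. The Paley–Zygmund inequality and symmetry show that the block sum exceeds $c\sqrt{\ell/\nu}$ with probability at least $c$, and likewise for its negative.

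Take $4B$ consecutive blocks of length $\ell=\lfloor(M-1)/(4B)\rfloor$, with $B=\lceil C\ln n\rceil$. Each of the $B$ disjoint groups of four consecutive blocks has the required pattern with probability at least $c$, independently of the others. All fail with probability at most $n^{-3}$. The true counts are these Poisson variables conditioned on $\sum_xn_x^+=\sum_xn_x^-=n/2$, an event of probability at least $c/n$. This proves the claim.

*Slow convergence.* Start the chain at $x_1$. Reversing paths shows that the probability of first leaving the interval $(x_0,x_2)$ at a given step, through a given endpoint $a$, is at most $\pi_a/\pi_{x_1}\le16e^{-\zeta}$. The probability of leaving by time $t$ is therefore at most $\theta=32te^{-\zeta}$. The same holds for the chain started at $x_3$ and the interval $(x_2,x_4)$.

Give initial value one to the nodes at $x_1$ and zero to all others, so that the average is at least $1/n$. At time $t$, the values of the nodes in $(x_2,x_4)$ sum to at most $n_{x_1}\theta$, and their weights sum to at least $n_{x_3}(1-\theta)$. If $t\le e^\zeta/(512n)$, then $\theta\le1/(16n)$. Some node $i$ in that interval therefore has

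$$z_i(t)\le\frac{4\theta}{1-\theta}\le\frac1{2n}.\qquad∎$$

## VI. Conclusions

We have bounded the imbalance of influence and the diffusion speed of homogeneous graph sequences in terms of their cuts. As a result, subgradient-push performs as well on randomly placed mobile directed networks in dimension two or more as the known bounds give for fixed undirected ones. In dimension one it can be superpolynomially slower.

Several questions remain. In the plane, our density condition exceeds the connectivity threshold by a factor of order $\ln^2n$, and we have not determined how much of this factor is necessary. Our proof uses translation invariance, so it does not cover regions with boundaries or nonuniform densities. Finally, Remark 1 shows that antennas aimed using the positions can restore exponential imbalance. It would be useful to know which feedback rules for motion and power avoid this.
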